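# Speak Once, Then Merge: The Minimax Rate of One-Shot Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $m$ machines holds $n$ i.i.d. samples from a strongly convex learning problem in $d$ dimensions. It sends a single $B$-bit summary to a server, which merges the summaries into one model. For losses with Lipschitz Hessians, the best achievable risk when $m\gg n$ has remained open.

We resolve this problem for every order of smoothness. If the losses have Lipschitz $p$-th derivatives and $B\gtrsim d\log(mn)$, the minimax excess risk is
$$\Theta\Big(\frac1{mn}+\frac{1}{n^{p}(mB)^{2p/d}}\Big).$$
In the one dimension $d=2p$, our upper bound also asks for $B\ge\log^3(2m)$. The rate has no logarithmic factors, and its constants do not depend on $d$. In particular, unless the total communication is exponential in $d$, merging can match centralized training if and only if $m\lesssim n^{p-1}$.

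## 1 Introduction

Training data is often spread over devices that cannot take part in a long interactive computation. The least demanding arrangement asks each device to speak once: it summarizes its data, and a server merges the summaries. This is known as *one-shot* distributed, or federated, learning. The benchmark is centralized training on all $mn$ samples, which has excess risk $\Theta(1/(mn))$ on strongly convex problems.

The standard method is to average locally trained models. Averaging reduces their variance but leaves their common bias intact. For losses with Lipschitz Hessians its excess risk is about $1/(mn)+1/n^2$ (Zhang et al., 2013), so additional machines stop helping at $m\approx n$.

A machine could also send its Hessian, higher derivatives, or a coarse picture of its whole loss. Salehkaleybar et al. (2021) studied arbitrary $B$-bit summaries for losses with Lipschitz *gradients*. They found the optimal rate to be $1/(mn)+n^{-1}(mB)^{-2/d}$, up to polylogarithmic and dimension-dependent factors. Their work left open the case of Lipschitz *Hessians*, which is the usual setting for analyses of averaging. There the two upper bounds are incomparable, and neither had a matching lower bound. This paper answers the following question:

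<p align="center"><i>How accurate can a merged model be, given the smoothness of the loss and the length of the summaries?</i></p>

**Our contributions.**

- We determine the minimax rate for every order of smoothness $p$. For Lipschitz Hessians it is $1/(mn)+n^{-2}(mB)^{-4/d}$, which improves on both earlier methods. For example, take $d=4$, a constant $n$ and a polylogarithmic $B$. The earlier guarantees are $O(1)$ and $\widetilde O(m^{-1/2})$, and ours is $O(1/m)$.
- Our upper and lower bounds agree up to constants that are independent of $m$, $n$, $B$ and $d$. This is new even for Lipschitz gradients, and it makes the result meaningful in high dimension.
- We show that when $mB\le 2^{O(d)}$, averaging one suitably corrected model per machine is minimax optimal. Sending Hessians, or anything else, improves the worst-case risk by at most a constant. Without strong convexity, no merging rule in this regime improves on a single machine by more than a constant.

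### 1.1 Related work

Model averaging was analyzed by Zinkevich et al. (2010), Zhang et al. (2013) and Rosenblatt and Nadler (2016). Up to logarithmic factors in $d$, Zhang et al. obtain $1/(mn)+n^{-2}$ for Lipschitz Hessians. With a subsampling correction they obtain $1/(mn)+n^{-3}$ for Lipschitz third derivatives. Shamir et al. (2014) show that averaging can be no better than one machine when strong convexity is weak. Liu and Ihler (2014) and Matena and Raffel (2022) propose merging rules that account for curvature. These papers study particular methods, whereas our lower bound covers all summaries of a given length.

The closest work is that of Sharifnassab et al. (2019) and Salehkaleybar et al. (2021). We use two of their ideas. One is to report gradient differences at several resolutions around a local estimate. The other is to hide perturbations in a region within which a machine cannot locate the optimum. Our treatment differs in three ways. First, we transmit differences of Taylor polynomials, which exploits higher smoothness. Second, our server queries fresh machines at each step of a descent method, which avoids union bounds. Third, our lower bound couples all possible locations of the optimum, and this gives constants independent of $d$.

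Other lower bounds address different obstacles. Those for distributed mean estimation (Braverman et al., 2016) concern messages too short to hold a model. Arjevani and Shamir (2015) prove an $\Omega(d^2)$ one-round bound for quadratics that are chosen adversarially for each machine. Dagan and Feldman (2020) show that interaction is necessary for learning linear models from short messages.

Our proofs also use several known techniques. These are bias reduction by Taylor expansion and sample splitting (e.g., Koltchinskii and Li, 2023), stochastic Neumann series (Agarwal et al., 2017), unbiased rounding (Alistarh et al., 2017), systematic sampling (Madow, 1949), multilevel allocation (Heinrich, 2001), and the lower bound for the indexing problem (Kremer et al., 1999). We prove the versions that we need.

## 2 Preliminaries

Let $\mathcal W\subset\mathbb R^d$ be compact and convex with nonempty interior. A sample $z\sim\mathcal D$ specifies a loss $f(\cdot,z)$ on $\mathcal W$, and we identify the sample with this function. The population risk is $F(w)=\mathbb E f(w,z)$, with minimizer $w^*$ and minimum $F^*$.

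### 2.1 Losses

Fix an integer $p\ge1$ and constants $0<\lambda\le L$. Vectors carry the Euclidean norm and tensors the operator norm. We write $\mathbb B(a,R)$ for the ball with center $a$ and radius $R$, and logarithms are in base two.

**Assumption 1.**

(a) Every $f(\cdot,z)$ is convex, and $f,\nabla f,\dots,\nabla^pf$ are $L$-Lipschitz on $\mathcal W$.

(b) $F$ is $\lambda$-strongly convex, and $\nabla F(w^*)=0$.

Thus $p=1$ means Lipschitz gradients and $p=2$ means Lipschitz Hessians. The individual losses need not be strongly convex. The assumption implies that $\mathcal W$ has diameter at most $D=2L/\lambda$, and that
$$\tfrac\lambda2\|w-w^*\|^2\le F(w)-F^*\le\tfrac L2\|w-w^*\|^2. \tag{1}$$
The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $p$, $L$ and $\lambda$.

### 2.2 One-shot protocols

**Definition 1 (One-shot protocol).** Each of $m$ machines receives $n$ independent samples from $\mathcal D$ and maps them to a message in $\{0,1\}^B$. The server maps the $m$ messages to a point $\widehat w\in\mathcal W$. The maps may differ between machines and may use shared and private randomness.

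**Definition 2 (Minimax risk).** We let
$$\mathcal R_p(m,n,B)=\inf_{\text{protocols}}\ \sup_{\mathcal D}\ \mathbb E[F(\widehat w)]-F^*,$$
where the supremum is over distributions of losses that satisfy Assumption 1.

### 2.3 Learning on a single machine

The simplest protocol uses only one machine. We record its standard guarantee because both of our algorithms start from it.

**Lemma 1.** From $n$ samples, projected stochastic gradient descent computes $a\in\mathcal W$ with $\mathbb E\|a-w^*\|^{q}\lesssim n^{-q/2}$ for all $1\le q\le 2p+2$.

## 3 Our results

### 3.1 A limit on every merging rule

A machine can locate $w^*$ only to within about $n^{-1/2}$, so it does not know which part of this neighborhood the server will need. Divide the neighborhood into many more than $mB$ cells of width $h\approx n^{-1/2}(mB)^{-1/d}$. Smoothness allows a separate gradient perturbation of size $h^p$ in each cell, and the machines cannot report them all.

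**Theorem 1.** Suppose that $\mathbb B(0,1)\subseteq\mathcal W\subseteq\mathbb B(0,R)$ and $L\ge2(R+2)\lambda$. There is $c_p>0$, depending only on $p$, such that for all $m,n,B,d\ge1$,
$$\mathcal R_p(m,n,B)\ge c_p\lambda\Big(\frac1{mn}+\frac1{n^p(mB)^{2p/d}}\Big).$$

The difficulty is that the machines *together* know much more about the relevant cell than any one of them does. We handle this by coupling the datasets for all cells, so that each machine sees at most $2^d$ distinct datasets in expectation. The server's answers for all cells are then determined by about $2^dmB$ bits. The factor $2^d$ costs only a constant in $h$. The proof is in Appendix B.1.

### 3.2 A matching protocol

**Theorem 2.** There is a constant $C=C(p,L,\lambda)$ with the following property. Suppose that $B\ge Cd\log(2mn)$. If $d=2p$, suppose also that $B\ge\log^3(2m)$. Then, for every $\mathcal W$,
$$\mathcal R_p(m,n,B)\le C\Big(\frac1{mn}+\frac1{n^p(mB)^{2p/d}}\Big).$$
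All machines run the same encoder, and only private randomness is used.

The first condition says that a message is long enough to hold a model at precision $1/(mn)$. The two theorems together identify when one round of communication costs nothing in the rate.

**Corollary 1.** Under the conditions of Theorems 1 and 2, the centralized rate $O(1/(mn))$ is achievable if and only if
$$m^{1-2p/d}\lesssim n^{p-1}B^{2p/d}.$$
This always holds when $d\le2p$. If $mB\le2^d$, then $\mathcal R_p(m,n,B)=\Theta(1/(mn)+n^{-p})$, and the condition becomes $m\lesssim n^{p-1}$.

The thresholds $m\lesssim n$ and $m\lesssim n^2$ of Zhang et al. (2013) are the cases $p=2$ and $p=3$. In high dimension they are therefore limits on all one-shot protocols.

### 3.3 Merging for convex loss functions

Without strong convexity, the gain from smoothness disappears in high dimension.

**Theorem 3.** Let $\mathcal W=\mathbb B(0,1)$ and $L=3$. For every $p$ and every one-shot protocol, some distribution satisfying Assumption 1(a) has
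$$\mathbb E[F(\widehat w)]-F^*\ge c_p\,n^{-1/2}(mB)^{-2p/d},$$
where $c_p>0$ depends only on $p$.

Stochastic gradient descent on one machine has excess risk $O(n^{-1/2})$ on this class. When $mB\le2^d$, the other $m-1$ machines therefore improve the minimax risk by at most a constant factor.

## 4 Merging algorithms

We use one algorithm when $mB$ is at most exponential in $d$, and another when it is larger. Throughout this section, $r=n^{-1/2}$. After a translation, we assume that $0\in\mathcal W$. Both algorithms transmit vectors as follows.

**Lemma 2 (Rounding).** Let $R,\eta>0$. Any $x\in\mathbb B(0,R)$ can be encoded in $O(d\log(2+R/\eta))$ bits as a random vector $\widetilde x$ with $\mathbb E\widetilde x=x$ and $\|\widetilde x-x\|\le\eta$.

### 4.1 Averaging corrected models

Each machine corrects a preliminary estimate by a higher-order Newton step. Only the *mean* of this correction has to be very accurate, since the server will average out its fluctuations.

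For $p\ge2$, split the local samples into a number of blocks that depends only on $p$, each of size $n'$. Use one block to compute the point $a$ of Lemma 1. Set $X_0=0$ and define
$$X_{k+1}=-M\Big(\widehat g+\sum_{j=2}^{p-1}\frac1{j!}\nabla^{j+1}f(a,z)\big[X_k^{(1)},\dots,X_k^{(j)}\big]\Big), \tag{2}$$
where
$$M=\frac1L\sum_{t=0}^{n'-1}\prod_{i=1}^t\Big(I-\frac1L\nabla^2f(a,z_i)\Big).$$
Here $\widehat g$ is the average gradient at $a$ over one block, $z$ is one sample, and $X_k^{(1)},\dots,X_k^{(p-1)}$ are copies of $X_k$. These objects and $M$ are all computed from disjoint blocks, so they are independent given $a$.

The corrected model is $\bar w=a+X_{p-1}$. If $p=1$, or if $n$ is smaller than the number of blocks, let $\bar w$ be the point of Lemma 1.

**Lemma 3.** The corrected model satisfies
$$\|\mathbb E\bar w-w^*\|\lesssim r^p\qquad\text{and}\qquad\mathbb E\|\bar w-w^*\|^2\lesssim r^2.$$
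Moreover, $\|\bar w\|\le(2n)^{O(1)}$ always.

Each machine sends $\bar w$, rounded by Lemma 2 with $\eta=r$. This takes $O(d\log(2n))$ bits. The server averages the messages and projects onto $\mathcal W$. The bias–variance decomposition gives
$$\mathbb E\|\widehat w-w^*\|^2\lesssim\frac1{mn}+\frac1{n^p}. \tag{3}$$

### 4.2 Merging gradient sketches

To go below $n^{-p}$, each machine sends a sketch from which the server can estimate $\nabla F$ at a point chosen later. The sketch is built from the following primitive.

**Lemma 4 (Weighted sketch).** Let $\mathcal I$ be a finite set with positive weights $\omega_\iota$ of total at most one, and let $b\ge1$ be an integer. Any $x\in[-1,1]^{\mathcal I}$ can be encoded in $b+O(\log(2/\min_\iota\omega_\iota))$ bits so that each $x_\iota$ has an unbiased estimate with variance at most $2/(b\omega_\iota)$.

**Nets.** Fix a depth $\Lambda\ge0$ and an anchor $a\in\mathcal W$. Let $J$ be the least integer with $2^Jr\ge D$. For each scale $0\le j\le J$ and level $0\le\ell\le\Lambda$, put $h_{j,\ell}=2^{j-\ell}r$. Let $N_{j,\ell}$ be an $h_{j,\ell}$-net of $\mathcal W\cap\mathbb B(a,2^jr)$, contained in that set, with
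$$N_{j,0}=\{a\},\qquad |N_{j,\ell}|\le(3\cdot2^\ell)^d.$$
The nets are fixed functions of $a$. For $\ell\ge1$, the *parent* $\pi(v)$ of $v\in N_{j,\ell}$ is a nearest point of $N_{j,\ell-1}$. Thus $\|v-\pi(v)\|\le2h_{j,\ell}$.

**Coefficients.** Let $g$ be the gradient of the machine's empirical loss, and let $\mathcal T_vg$ be its Taylor polynomial of degree $p-1$ at $v$. For $v\in N_{j,\ell}$ with $\ell\ge1$, write
$$(\mathcal T_vg-\mathcal T_{\pi(v)}g)(w)=\sum_{i=0}^{p-1}\frac{L(2h_{j,\ell})^{p-i}}{i!}\,A_{v,i}\big[(w-v)^{\otimes i}\big]. \tag{4}$$
The *coefficients* of $v$ are the entries of the tensors $A_{v,i}$. At level zero, the coefficients are the entries of $\nabla^ig(a)/L$ for $2\le i\le p-1$. All coefficients lie in $[-1,1]$, by Assumption 1 and the Taylor bound (6) in Appendix A. Each net point has at most $P=pd^p$ of them.

**Weights.** Let
$$\gamma=2^{(d-2p)/3},\qquad\Gamma=\sum_{\ell=0}^\Lambda\gamma^\ell,\qquad\beta_0=\frac12,\qquad\beta_\ell=\frac{\gamma^\ell}{2\Gamma}\quad(\ell\ge1).$$
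A coefficient at scale $j$ and level $\ell$ receives the weight
$$\omega_{j,\ell}=\frac{2^{-j-1}\beta_\ell}{P\,(3\cdot2^\ell)^d}.$$
The weights of all coefficients sum to at most one.

> **Algorithm 1: Encoder**
>
> 1. Compute the point of Lemma 1, and move it to a nearest point $a$ of a fixed $r$-net of $\mathcal W$. Send $a$.
> 2. Send $g(a)$, rounded by Lemma 2 with $\eta=r$.
> 3. If $p\ge2$, send the columns of $\nabla g(a)$, rounded independently with $\eta=L$.
> 4. Send the sketch of Lemma 4 for the vector of all coefficients, with $b=\lfloor B/2\rfloor$.

**Decoding.** Given $w\in\mathcal W$, take the least $j\ge0$ with $\|w-a\|\le2^jr$. Let $v_\Lambda$ be a point of $N_{j,\Lambda}$ nearest to $w$, and set $v_{\ell-1}=\pi(v_\ell)$. Then
$$\mathcal T_{v_\Lambda}g(w)=\mathcal T_ag(w)+\sum_{\ell=1}^\Lambda(\mathcal T_{v_\ell}g-\mathcal T_{v_{\ell-1}}g)(w). \tag{5}$$
The right side is linear in $g(a)$, $\nabla g(a)$ and the coefficients. Substituting their transmitted estimates defines $\widetilde g(w)$.

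**Lemma 5.** There are constants $C_1=C_1(p,L,\lambda)\ge1$ and $K=K(p)\ge1$ such that the following holds. If $B\ge C_1\max\{d\log(2mn),d^2\}$ and $\Lambda\le\log m$, then Algorithm 1 sends at most $B$ bits. For every fixed $w\in\mathcal W$, with $u=1+\|w-w^*\|/r$,
$$\|\mathbb E\widetilde g(w)-\nabla F(w)\|\lesssim u^p\,r^p\,2^{-p\Lambda},$$
$$\mathbb E\|\widetilde g(w)-\nabla F(w)\|^2\lesssim u^{2p+1}\Big(r^2+\frac{r^{2p}K^d\Gamma^3}{B}\Big).$$

The server runs gradient descent on these estimates. It opens a fresh group of messages at each step, and it saves the largest groups for the last steps. Let $c_0=c_0(p,L,\lambda)$ satisfy $\mathbb E\|a-w^*\|^2\le c_0^2r^2$, and put $\theta=1-\lambda^2/(2L^2)$.

> **Algorithm 2: Server**
>
> 1. Let $w_0$ be the average of the anchors of the first $\lfloor m/2\rfloor$ machines. Set $\mathcal W_0=\mathcal W\cap\mathbb B(w_0,c_0r)$.
> 2. Let $T$ be the least integer with $\theta^T\le m^{-1/2}$. From the remaining machines, form disjoint groups of sizes $k_t=\lfloor(1-\theta)\theta^{T-t}m/2\rfloor$ for $t=1,\dots,T$.
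> 3. For $t=1,\dots,T$, let $G_t$ be the average of $\widetilde g(w_{t-1})$ over group $t$. Let $w_t$ be the projection of $w_{t-1}-(\lambda/L^2)G_t$ onto $\mathcal W_0$.
> 4. Return $w_T$.

**Communication.** The iterations take place entirely at the server, so the protocol is one-shot. Appendix B.2 chooses $\Lambda$ and combines the two algorithms to prove Theorem 2.

## 5 Conclusion

We determined the minimax risk of one-shot distributed learning for smooth, strongly convex problems, uniformly in the dimension. In high dimension one corrected model per machine is an optimal summary. In low dimension, sketches of the local gradient field do polynomially better.

Several questions remain. We have not optimized the dependence on $L/\lambda$, treated messages shorter than $d\log(mn)$ bits, or decided whether the extra condition at $d=2p$ is necessary. Our hard losses also have long descriptions, as they must, since otherwise the machines could forward their samples. The optimal rate for a specific family, such as logistic regression, is a separate problem.

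## A Additional notation

For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We use three standard facts.

**Volumes.** A ball of radius $R$ in $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}R^d\le(5R/\sqrt d)^d$. Every subset of this ball contains an $h$-net of itself with at most $(1+2R/h)^d$ points.

**Taylor's theorem.** Let $g$ be $\nabla F$ or the gradient of an empirical loss. Since $\nabla^{p-1}g$ is $L$-Lipschitz,
$$\|\nabla^ig(v)-\nabla^i(\mathcal T_{v'}g)(v)\|\le L\|v-v'\|^{p-i}\qquad(v,v'\in\mathcal W,\ 0\le i\le p-1). \tag{6}$$

**Biased signs.** Let $\mu_t^n$ be the law of $n$ independent signs with mean $t$. Its Fisher information is $n/(1-t^2)$, so Cauchy–Schwarz gives $\sum_x|\partial_t\mu^n_t(x)|\le\sqrt{n/(1-t^2)}$. Integrating yields
$$\mathrm{TV}(\mu^n_t,\mu^n_{t'})\le\sqrt n\,|t-t'|\qquad(|t|,|t'|\le1/2). \tag{7}$$

## B Missing proofs from Section 3

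### B.1 Proofs of Theorems 1 and 3

We begin with the coupling.

**Lemma 6.** Let $\mathcal U$ be a finite subset of $[-\frac1{2\sqrt n},\frac1{2\sqrt n}]^d$. There are jointly distributed matrices $S^t\in\{\pm1\}^{n\times d}$, indexed by $t\in\mathcal U$, with two properties:

(a) For each $t$, the entries of $S^t$ are independent, and those in column $j$ have mean $t_j$.

(b) The expected number of distinct matrices among $(S^t)_{t\in\mathcal U}$ is at most $2^d$.

**Proof.** Fix a column $j$, and let $s_1<\dots<s_k$ be the values taken by $t_j$. Construct a Markov chain $Y_1,\dots,Y_k$ with $Y_i\sim\mu^n_{s_i}$ in which each consecutive pair is maximally coupled. By (7), the expected number of distinct strings in this chain is at most
$$1+\sum_{i<k}\sqrt n\,(s_{i+1}-s_i)\le2.$$
Do this independently for each column. Let column $j$ of $S^t$ be the string attached to the value $t_j$. Then (a) holds. The number of distinct matrices is at most the product of the $d$ independent column counts, which proves (b). ∎

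**Lemma 7.** Let $\mathbb B(0,1)\subseteq\mathcal W\subseteq\mathbb B(0,R)$ and $n^{-1/2}\le\alpha\le1$. For every protocol there is a distribution over $(\alpha/2)$-strongly convex losses, whose derivatives of orders $1,\dots,p+1$ are bounded by $R+2$ on $\mathcal W$, such that $\nabla F(w^*)=0$ and
$$\mathbb E[F(\widehat w)]-F^*\ge c'_p\,\alpha\,(\alpha^2n)^{-p}(mB)^{-2p/d}.$$
The constant $c'_p>0$ depends only on $p$.

**Proof.**

*The cells.* Put
$$\rho=\frac1{2\alpha\sqrt n}\le\frac12,\qquad h=\frac{\rho}{20}(mB)^{-1/d}.$$
Let $\mathcal V$ be a maximal $2h$-separated subset of $[-\rho/\sqrt d,\rho/\sqrt d]^d$, and let $N=|\mathcal V|$. The balls of radius $2h$ around $\mathcal V$ cover this cube. Comparing volumes gives
$$N\ge\Big(\frac{\rho}{5h}\Big)^d=4^dmB\ge2\cdot2^dmB. \tag{8}$$

*The losses.* Fix a smooth function $\varphi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Let $\chi(y)=y_1\varphi(\|y\|^2)$. Along any unit direction, the derivatives of $\chi$ of orders $1,\dots,p+1$ are bounded by a constant that depends only on $p$. By polarization, their operator norms are bounded by some $C_\chi\ge1$ that also depends only on $p$. Note that $\nabla\chi=e_1$ on $\mathbb B(0,1/2)$.

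Put $c=1/(2C_\chi)$. For $\sigma\in\{\pm1\}^{\mathcal V}$, define
$$\psi_\sigma(w)=c\,h^{p+1}\sum_{v\in\mathcal V}\sigma_v\,\chi\Big(\frac{w-v}h\Big).$$
The supports of the summands have disjoint interiors, and $h\le1$. Hence all derivatives of $\psi_\sigma$ of orders $1,\dots,p+1$ have norm at most $1/2$. For $x\in\{\pm1\}^d$, let
$$f_\sigma(w,x)=\alpha\Big(\frac12\|w\|^2+\psi_\sigma(w)\Big)-\frac{\langle x,w\rangle}{\sqrt d}.$$
These losses have the required strong convexity and derivative bounds.

In the instance $(\sigma,v)$, a sample is the function $f_\sigma(\cdot,x)$, where $x$ has independent coordinates and mean $\alpha\sqrt d\,v$. Each coordinate of this mean lies in $[-\frac1{2\sqrt n},\frac1{2\sqrt n}]$. The population gradient is $\alpha(w-v+\nabla\psi_\sigma(w))$. Since $ch^p\le h/2$, it vanishes at
$$w^*=v-c\,h^p\sigma_ve_1\in\mathbb B(0,1).$$
From the protocol's output, define $\widehat\sigma_v=\operatorname{sign}(v_1-\widehat w_1)$, with ties broken as $+1$. If $\widehat\sigma_v\ne\sigma_v$, then $\|\widehat w-w^*\|\ge ch^p$, and so
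$$F(\widehat w)-F^*\ge\tfrac\alpha4c^2h^{2p}. \tag{9}$$

*Running all instances together.* Draw $\sigma$ uniformly. Independently for each machine $i$, and independently of $\sigma$, apply Lemma 6 with $\mathcal U=\alpha\sqrt d\,\mathcal V$. This gives data matrices $(S_i^v)_{v\in\mathcal V}$. Run the protocol once for every $v$, using the same coins each time. For each $v$, this run has the correct distribution for the instance $(\sigma,v)$.

Let $\Omega$ consist of all the matrices and coins. Let $Z(\Omega)$ be the number of distinct pairs $(i,S_i^v)$, so that $\mathbb EZ\le2^dm$. Once $\Omega$ is fixed, the message of machine $i$ in run $v$ is a function of $\sigma$ and $S_i^v$. A list of $Z(\Omega)$ messages therefore determines the outputs of all runs, and hence all the signs $\widehat\sigma_v$.

Let $\delta_v(\Omega)=\Pr(\widehat\sigma_v\ne\sigma_v\mid\Omega)$, and let $\mathsf H$ be the binary entropy function. The list has at most $Z(\Omega)B$ bits, and the $\sigma_v$ are independent and uniform given $\Omega$. Fano's inequality gives
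$$Z(\Omega)B\ge\sum_{v\in\mathcal V}\big(1-\mathsf H(\delta_v(\Omega))\big).$$
Let $\delta$ be the average of $\delta_v(\Omega)$ over $v$ and $\Omega$. By concavity of $\mathsf H$, we have $2^dmB\ge N(1-\mathsf H(\delta))$. Now (8) gives $\mathsf H(\delta)\ge1/2$, so $\delta\ge1/10$.

Some instance $(\sigma,v)$ therefore has $\Pr(\widehat\sigma_v\ne\sigma_v)\ge1/10$. By (9), its expected excess risk is at least $\alpha c^2h^{2p}/40$. Substituting the value of $h$ completes the proof. ∎

**Proof of Theorem 1.** Apply Lemma 7 with $\alpha=1$ and multiply the losses by $2\lambda$. The scaled losses satisfy Assumption 1, and they give the second term.

For the first term, use the losses $2\lambda(\frac12\|w\|^2-xw_1)$, where $x$ is a sign with mean $\pm t$ and $t=1/(4\sqrt{mn})$. The two minimizers are $\pm te_1$. By (7), the two laws of all $mn$ samples are at total variation distance at most $1/2$. Under one of them, the sign of $\widehat w_1$ is therefore wrong with probability at least $1/4$. The expected excess risk is then at least $\lambda t^2/4$. The larger of the two lower bounds is at least half their sum. ∎

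**Proof of Theorem 3.** Apply Lemma 7 with $R=1$ and $\alpha=n^{-1/2}$. ∎

### B.2 Proof of Theorem 2

Put
$$\varepsilon^2=\frac{r^2}{m}+r^{2p}(mB)^{-2p/d}.$$
By (1), it suffices to prove $\mathbb E\|\widehat w-w^*\|^2\lesssim\varepsilon^2$. Take $C\ge C_1$, large enough for the messages of Section 4.1, and let $K_1=\max\{K,8C_1\}$.

**Small budgets.** If $mB<K_1^d$, then $(mB)^{-2p/d}\ge K_1^{-2p}$. If $m<4/(1-\theta)^2$, then $n^{-p}\lesssim1/(mn)$. In either case, (3) proves the claim. Assume from now on that neither case holds.

If $m\ge2^d$, then $B\ge C_1d\log m\ge C_1d^2$. Otherwise, $B\ge(K_1/2)^d\ge(4C_1)^d\ge C_1d^2$. So the budget condition of Lemma 5 holds, and we use Algorithms 1 and 2.

**Choice of depth.** We choose $\Lambda\le\log m$ so that
$$r^{2p}\Big(4^{-p\Lambda}+\frac{K^d\Gamma^3}{mB}\Big)\lesssim\varepsilon^2. \tag{10}$$

If $d\le2p$, take $\Lambda=\lfloor\log m\rfloor$. Then $4^{-p\Lambda}\lesssim1/m$ and $K^d\lesssim1$. For $d<2p$, we have $\Gamma\le(1-2^{-1/3})^{-1}\le5$. For $d=2p$, we have $\Gamma^3=(\Lambda+1)^3\le B$. In both cases the left side of (10) is $O(r^2/m)$.

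If $d>2p$, take the largest integer $\Lambda\ge0$ with $(K2^\Lambda)^d\le mB$ and $2^\Lambda\le m$. It exists because $mB\ge K^d$. Since $\Gamma\le5\gamma^\Lambda$,
$$\frac{K^d\Gamma^3}{mB}\le125\,\frac{(K2^\Lambda)^d}{mB}\,4^{-p\Lambda}\le125\cdot4^{-p\Lambda}.$$
By maximality, $2^{-\Lambda}\le2\max\{K(mB)^{-1/d},1/m\}$, and (10) follows.

**Accuracy of the gradients.** The group sizes sum to at most $m/2$. Since $\theta^{T-1}>m^{-1/2}$, the number rounded down in the definition of $k_t$ is at least $(1-\theta)\sqrt m/2\ge1$. Hence $k_t\ge1$ and $m/k_t\lesssim\theta^{-(T-t)}$.

Let $E_t=G_t-\nabla F(w_{t-1})$. The point $w_{t-1}$ is independent of group $t$. Conditional on it, Lemma 5, the bias–variance decomposition and (10) give
$$\mathbb E\big[\|E_t\|^2\mid w_{t-1}\big]\lesssim\Big(1+\frac{\|w_{t-1}-w^*\|}r\Big)^{2p+1}\frac m{k_t}\,\varepsilon^2.$$
Since $w_{t-1}\in\mathcal W_0$, we have $\|w_{t-1}-w^*\|\le c_0r+\|w_0-w^*\|$. By Lemma 1 and Minkowski's inequality, the first factor above has expectation $O(1)$. Therefore
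$$\|E_t\|_{L^2}\lesssim\theta^{-(T-t)/2}\varepsilon. \tag{11}$$

**Effect of restricting the domain.** Let $w^\circ$ minimize $F$ over $\mathcal W_0$. We have $\|\mathbb Ew_0-w^*\|\le c_0r$. The segment from $w_0$ to $w^*$ thus contains a point of $\mathcal W_0$ whose distance from $w^*$ is
$$\big(\|w_0-w^*\|-c_0r\big)_+\le\|w_0-\mathbb Ew_0\|.$$
Comparing $w^\circ$ with this point and using (1),
$$\mathbb E\|w^\circ-w^*\|^2\le\frac L\lambda\,\mathbb E\|w_0-\mathbb Ew_0\|^2\lesssim\frac{r^2}m. \tag{12}$$

**Convergence.** By strong convexity and smoothness, the map $w\mapsto w-(\lambda/L^2)\nabla F(w)$ has Lipschitz constant at most $\sqrt{1-\lambda^2/L^2}\le\theta$. Its composition with the projection onto $\mathcal W_0$ fixes $w^\circ$. Thus
$$\|w_t-w^\circ\|\le\theta\|w_{t-1}-w^\circ\|+\frac\lambda{L^2}\|E_t\|.$$
Unrolling this recursion and applying (11),
$$\|w_T-w^\circ\|_{L^2}\lesssim\theta^Tr+\varepsilon\sum_{t=1}^T\theta^{(T-t)/2}\lesssim\varepsilon.$$
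Together with (12), this proves the theorem. ∎

## C Missing details from Sections 2 and 4

### C.1 Proof of Lemma 1

Start at any $w_1\in\mathcal W$, use step sizes $\eta_t=2/(\lambda t)$, and output $a=w_{n+1}$. Let $Y_t=\|w_t-w^*\|^2$ and $k=p+1$. Then $Y_{t+1}\le Y_t+\xi_t$, where
$$\xi_t=-2\eta_t\langle\nabla f(w_t,z_t),w_t-w^*\rangle+\eta_t^2L^2.$$
We have $\mathbb E[\xi_t\mid w_t]\le-2\lambda\eta_tY_t+\eta_t^2L^2$ and $|\xi_t|\le2\eta_tL\sqrt{Y_t}+\eta_t^2L^2$. The binomial theorem gives
$$\mathbb E[Y_{t+1}^k\mid w_t]\le(1-2k\lambda\eta_t)Y_t^k+O\Big(\sum_{i=2}^{2k}\eta_t^iY_t^{k-i/2}\Big).$$
For $i\ge2$ we have $\eta_t^i\lesssim\eta_t\cdot\eta_t^{i/2}$. Young's inequality then bounds the last term by $k\lambda\eta_tY_t^k+O(\eta_t^{k+1})$. So $y_t=\mathbb EY_t^k$ satisfies
$$y_{t+1}\le(1-2k/t)\,y_t+C't^{-k-1}$$
for a constant $C'$.

Let $C''=\max\{C',(2kD^2)^k\}$. We have $y_t\le C''t^{-k}$ for $t\le2k$, because $Y_t\le D^2$. If this bound holds for some $t\ge2k$, then
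$$y_{t+1}\le C''t^{-k}(1-k/t)\le C''(t+1)^{-k}.$$
This proves the case $q=2p+2$. Jensen's inequality gives the smaller moments. ∎

### C.2 Proof of Lemma 2

Round each coordinate at random to an adjacent multiple of $\eta/\sqrt d$, preserving its mean. Then $\|\widetilde x-x\|\le\eta$, so $\widetilde x$ is a grid point in $\mathbb B(0,R+\eta)$. The grid cubes centered at such points have disjoint interiors and lie in $\mathbb B(0,R+2\eta)$. By the volume bound, there are at most $(5(2+R/\eta))^d$ of them. ∎

### C.3 Proof of Lemma 3

If $p=1$ or $n=O(1)$, the claim for the uncorrected point follows from Lemma 1. Otherwise $n'\gtrsim n$. Condition on $a$, and write
$$\Delta=w^*-a,\qquad g=\nabla F,\qquad H=\nabla^2F(a).$$
Then $\|\Delta\|\le D$, $\|g(a)\|\le L\|\Delta\|$, and $\lambda I\preceq H\preceq LI$.

**The matrix $M$.** By independence,
$$\overline M:=\mathbb EM=H^{-1}\big(I-(I-H/L)^{n'}\big).$$
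Hence $\|\overline M\|\le1/\lambda$ and $\|\overline M-H^{-1}\|\le e^{-\lambda n'/L}/\lambda\lesssim r^p$.

Each factor $Q=I-\nabla^2f(a,z_i)/L$ satisfies $0\preceq Q\preceq I$. For a fixed vector $x$, it follows that
$$\mathbb E\|Qx\|^2\le\mathbb E\,x^\top Qx\le(1-\lambda/L)\|x\|^2.$$
Applying this to each product and summing a geometric series gives
$$\|Mx\|_{L^2}\le\frac2\lambda\|x\|. \tag{13}$$

**Bias.** Let $x_k=\mathbb EX_k$ and
$$\Psi(x)=g(a)+\sum_{j=2}^{p-1}\frac1{j!}\nabla^jg(a)[x^{\otimes j}].$$
The recursion (2) is multilinear in independent objects, so $x_{k+1}=-\overline M\,\Psi(x_k)$. Induction gives $\|x_k\|\lesssim\|\Delta\|$ and $\|\Psi(x_k)\|\lesssim\|\Delta\|$ for $k\le p-1$.

Since $g(w^*)=0$, the bound (6) gives $\|\Delta+H^{-1}\Psi(\Delta)\|\lesssim\|\Delta\|^p$. The polynomial $\Psi$ has no linear term, so $\|\Psi(x_k)-\Psi(\Delta)\|\lesssim\|\Delta\|\,\|x_k-\Delta\|$. Combining these estimates,
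$$\|x_{k+1}-\Delta\|\lesssim r^p+\|\Delta\|^p+\|\Delta\|\,\|x_k-\Delta\|.$$
Starting from $\|x_0-\Delta\|=\|\Delta\|$, we obtain $\|x_{p-1}-\Delta\|\lesssim r^p+\|\Delta\|^p$. Averaging over $a$ and applying Lemma 1 proves the bias bound.

**Second moment.** Put $s=\|\Delta\|+r$, so that $s\lesssim1$. Conditional on $a$, we have $\|\widehat g\|_{L^2}\lesssim s$. By (13) and the independence of the copies,
$$\|X_{k+1}\|_{L^2}\lesssim s+\sum_{j=2}^{p-1}\|X_k\|_{L^2}^j.$$
Induction gives $\|X_{p-1}\|_{L^2}\lesssim s$. Averaging over $a$ yields $\mathbb E\|\bar w-w^*\|^2\lesssim r^2$.

**Size.** We always have $\|M\|\le n/L$. The recursion has constant depth and degree, so $\|\bar w\|\le(2n)^{O(1)}$. ∎

### C.4 Proof of Lemma 4

Let $Q=\lceil1/\min_\iota\omega_\iota\rceil$. Assign to the indices disjoint intervals of consecutive integers in $\{0,\dots,bQ-1\}$. The interval of $\iota$ has length $n_\iota=\lfloor bQ\omega_\iota\rfloor\ge bQ\omega_\iota/2$.

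Send a uniformly random $U\in\{0,\dots,Q-1\}$. For each of the $b$ integers congruent to $U$ modulo $Q$, send an independent sign. This sign has mean $x_\iota$ if the integer lies in the interval of $\iota$, and is arbitrary if the integer lies in no interval.

The number $Z_\iota$ of signs belonging to $\iota$ has mean $\nu=n_\iota/Q$. It takes only the values $\lfloor\nu\rfloor$ and $\lceil\nu\rceil$, so $\operatorname{Var}Z_\iota\le\nu$. The sum of these signs has mean $\nu x_\iota$ and variance
$$(1-x_\iota^2)\nu+x_\iota^2\operatorname{Var}Z_\iota\le\nu.$$
Dividing the sum by $\nu$ gives an unbiased estimate with variance at most $1/\nu\le2/(b\omega_\iota)$. ∎

### C.5 Proof of Lemma 5

**Message length.** Steps 1 and 2 take $O(d\log(2n))$ bits, and step 3 takes $O(d^2)$ bits. We have $J\lesssim\log(2n)$, $\Lambda\le\log m$, and
$$\min_\ell\beta_\ell\ge\frac{2^{-\Lambda|d-2p|/3}}{2(\Lambda+1)}.$$
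Hence $\log(2/\min\omega_{j,\ell})\lesssim d\log(2mn)$. If $C_1$ is large enough, everything other than the $b$ signs fits in $B/2$ bits.

**Bias.** Let $j$ be the scale used to decode at $w$, and put $\tau=2^j$. Then $1\le\tau\le1+2\|w-a\|/r$. Moving the anchor to the net changes it by at most $r$, so Lemma 1 gives
$$\mathbb E\tau^q\lesssim u^q\qquad(1\le q\le2p+1). \tag{14}$$
Conditional on the samples, $\widetilde g(w)$ is unbiased for $\mathcal T_{v_\Lambda}g(w)$, by (5). By (6),
$$\|\mathcal T_{v_\Lambda}g(w)-g(w)\|\le L(\tau r2^{-\Lambda})^p. \tag{15}$$
Since $w$ is fixed, $\mathbb Eg(w)=\nabla F(w)$. The bias bound follows from (14) and (15).

**Second moment.** Condition on the samples, and put $A=3^dP^3$. We bound the conditional $L^2$ norm of each part of the error $\widetilde g(w)-\mathcal T_{v_\Lambda}g(w)$.

Rounding $g(a)$ contributes at most $r$. The rounding errors of the columns of $\nabla g(a)$ are independent and centered, and each has norm at most $L$. They contribute at most $L\|w-a\|\le L\tau r$.

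By Lemma 4, the standard deviations of the estimated coefficients of $v_\ell$ sum to at most
$$P\sqrt{\frac2{b\,\omega_{j,\ell}}}\lesssim\sqrt{\frac{\tau A\,2^{\ell d}}{B\beta_\ell}}. \tag{16}$$

Level zero has coefficients only if $p\ge3$. Each enters (5) with a multiplier of size at most $L\|w-a\|^i$ for some $i\ge2$. This is $O((\tau r)^2)$, because $\|w-a\|\le\min\{\tau r,D\}$. By (16), level zero contributes $O\big((\tau r)^2\sqrt{\tau A/B}\big)$.

For $\ell\ge1$, summing distances along the chain of parents gives $\|w-v_\ell\|\le2h_{j,\ell}$. By (4), each coefficient of $v_\ell$ enters with a multiplier of size at most $L(2h_{j,\ell})^p\lesssim(\tau r)^p2^{-\ell p}$. Since $2^{\ell(d/2-p)}=\gamma^{3\ell/2}$, the bound (16) shows that level $\ell$ contributes
$$O\Big((\tau r)^p\sqrt{\tau A\Gamma/B}\;\gamma^\ell\Big).$$
Summing over $\ell$ replaces $\gamma^\ell$ by at most $\Gamma$.

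Adding all contributions by Minkowski's inequality, the conditional mean squared error is at most a constant times
$$\tau^2r^2+\mathbf 1\{p\ge3\}\,\frac{\tau^5r^4A}B+\frac{\tau^{2p+1}r^{2p}A\Gamma^3}B.$$
For $p\ge3$ we have $r^4A\le r^2+r^{2p}A^{p-1}$, as one sees by separating the cases $r^2A\le1$ and $r^2A>1$. Also $A^p\le K^d$ for some $K$ that depends only on $p$, and $\Gamma\ge1$. The conditional mean squared error is therefore
$$O\Big(\tau^{2p+1}\Big(r^2+\frac{r^{2p}K^d\Gamma^3}B\Big)\Big).$$

Finally, the square of the Taylor error (15) is $O(\tau^{2p}r^2)$, and $\mathbb E\|g(w)-\nabla F(w)\|^2\le L^2r^2$. Adding these two errors and averaging over the samples with (14) proves the second-moment bound. ∎
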